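# A Chain-Rule Proof of the Target Blanket Bound for MRE Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Most Relevant Explanation (MRE) explains evidence in a discrete Bayesian network by the partial instantiation of the targets that has the largest Generalized Bayes Factor (GBF). The exact algorithms of Zhu and Yuan (2016) rest on an upper bound $R$ on the belief update ratio, which they convert into an upper bound on GBF. This paper gives a short proof that treats one block of evidence at a time. It needs neither a factorization of the likelihood over the target blankets nor the elimination of variables from a product. We obtain the bound on the belief update ratio in full, and the bound on GBF exactly as published whenever its terms are defined and $R\ge1$. For $R<1$, a three-node network shows that the published GBF inequality is false, and we prove the best possible replacement in the same parameters. The correction changes no pruning decision once an explanation with score at least one has been found.

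## 1. Introduction

A Bayesian network can be used to explain observations in terms of a designated set of target variables. Most Relevant Explanation (MRE) does so by maximizing the Generalized Bayes Factor (GBF) over all partial instantiations of the targets (Yuan, Lim, & Lu, 2011b). There are exponentially many candidates, so an exact search depends on bounding the scores of many of them at once.

Zhu and Yuan (2016) obtained such a bound by dividing the evidence into blocks, each shielded by a *target blanket*. Their main result is Theorem 8 of that paper, which contains their Theorem 4 as a special case. It asserts that every descendant $\mathbf w$ of a search state $\mathbf v$ satisfies

$$GBF(\mathbf w;\mathbf e)\le 1+\frac{R-1}{1-p(\mathbf v|\mathbf e)}, \tag{1}$$

where $R$ is a product of maxima computed separately in the blankets. Most of the work lies in their Theorem 7, which states that $R$ bounds the belief update ratio of $\mathbf w$.

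This paper gives a simpler proof. The idea is to apply the chain rule directly to $p(\mathbf e|\mathbf w)$. Each factor is an average of the entries of one blanket's table, so it is at most the largest entry. Multiplying these inequalities gives the bound on the belief update ratio. Overlaps between the blankets play no part in the argument.

The statement itself needs one correction. Inequality 1 can fail when $R<1$, so it cannot be proved as printed. We prove it unchanged for $R\ge1$, and we prove $GBF(\mathbf w;\mathbf e)\le R$ for $R<1$. In both cases we assume $p(\mathbf e)>0$, $p(\mathbf w)>0$, and $p(\mathbf v|\mathbf e)<1$, without which Inequality 1 is undefined. Neither bound can be improved as a function of $R$ and $p(\mathbf v|\mathbf e)$.

Section 2 fixes notation and reviews earlier work. Section 3 contains the proof. Section 4 gives the counterexample, proves tightness, and compares our hypotheses with the original ones. Section 5 concludes.

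## 2. Background

This section recalls conditional independence, the MRE problem, and the bounding methods closest to ours.

### 2.1 Bayesian Networks and Conditional Independence

All variables have finitely many states. Bold capitals denote sets of variables, and bold lower-case letters denote their instantiations. An identity between conditional probabilities is asserted only where the conditioning events have positive probability.

For disjoint sets, $\mathbf X\perp\mathbf Y\mid\mathbf Z$ means that $p(\mathbf x|\mathbf y,\mathbf z)$ does not depend on $\mathbf y$. Equivalently, $p(\mathbf x,\mathbf y|\mathbf z)=p(\mathbf x|\mathbf z)p(\mathbf y|\mathbf z)$. The second form shows that the relation is symmetric and passes to subsets of $\mathbf X$ and $\mathbf Y$.

A path in a Bayesian network is *active* given $\mathbf Z$ if its interior non-colliders lie outside $\mathbf Z$ and each of its colliders lies in $\mathbf Z$ or has a descendant there. The set $\mathbf Z$ *d-separates* $\mathbf X$ from $\mathbf Y$ if no path between them is active. In that case $\mathbf X\perp\mathbf Y\mid\mathbf Z$ (Pearl, 1988; Lauritzen, Dawid, Larsen, & Leimer, 1990). We use this fact only to translate graphical hypotheses into probabilistic ones.

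### 2.2 Most Relevant Explanation

Let $\mathbf M$ be the set of targets, and let $\mathbf E$ be a disjoint set of variables with observed value $\mathbf e$, where $p(\mathbf e)>0$. For a partial instantiation $\mathbf w$ of $\mathbf M$ with $p(\mathbf w)>0$, the *belief update ratio* and the *generalized Bayes factor* are

$$r(\mathbf w;\mathbf e)=\frac{p(\mathbf w|\mathbf e)}{p(\mathbf w)}=\frac{p(\mathbf e|\mathbf w)}{p(\mathbf e)},\qquad GBF(\mathbf w;\mathbf e)=\frac{p(\mathbf e|\mathbf w)}{p(\mathbf e|\bar{\mathbf w})},$$

where $\bar{\mathbf w}$ is the event that $\mathbf w$ does not occur. MRE asks for a nonempty $\mathbf w$ with the largest GBF.

If $p(\mathbf w|\mathbf e)<1$, Bayes' rule gives

$$GBF(\mathbf w;\mathbf e)=\frac{r(\mathbf w;\mathbf e)\,(1-p(\mathbf w))}{1-p(\mathbf w|\mathbf e)}=1+\frac{r(\mathbf w;\mathbf e)-1}{1-p(\mathbf w|\mathbf e)}. \tag{2}$$

We follow Zhu and Yuan (2016) in using this identity to pass from the belief update ratio to GBF.

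### 2.3 Existing Bounds for MRE

Early MRE algorithms relied on local search or sampling (Yuan, Lim, & Littman, 2011a). Zhu and Yuan (2015) introduced a blanket bound for exact search, and later tightened it by summing out *enclosed-targets* (Zhu & Yuan, 2016).

The only earlier proof of the tightened bound that we know is theirs. It factors $p(\mathbf e|\mathbf M)$ over the blankets and averages the product over the targets absent from the explanation. It then divides the blankets into two classes and eliminates the enclosed-targets from the product, using the fact that each occurs in only one factor. Finally, it replaces the remaining sums by maxima and repartitions each blanket.

### 2.4 Bounds on the Probability of Evidence

The devices in our proof are known from other settings. Leisink and Kappen (2003) bound a marginal probability by writing it as an average over the states of a separator. Bidyuk, Dechter, and Rollon (2010, Section 4.1) bound the joint probability of evidence and a partial cutset instantiation by applying the chain rule and bounding each factor in that way. Our first step is an instance of the standard calculus of conditional independence (Dawid, 1979; Pearl, 1988). What we add is the observation that these devices yield the target blanket bound directly, including its enclosed-targets.

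## 3. A Proof Based on the Chain Rule

In this section we define the bound, prove it for the belief update ratio, and then prove it for GBF.

### 3.1 Search States and Target Blankets

A search state partitions $\mathbf M$ into *expanded* targets $\mathbf V$, *unexpanded* targets $\mathbf U$, and *pruned* targets $\mathbf P$. It also fixes an instantiation $\mathbf v$ of $\mathbf V$ with $p(\mathbf v)>0$. Its *descendants* are the instantiations $\mathbf w=\mathbf x\cup\mathbf v$ with $\mathbf X\subseteq\mathbf U$ and $p(\mathbf w)>0$. We allow $\mathbf X=\emptyset$, and call the other descendants *proper*.

**Definition 1.** *A* target blanket decomposition *consists of a partition $\mathbf E_1,\dots,\mathbf E_m$ of $\mathbf E$ and sets $\mathbf B_1,\dots,\mathbf B_m\subseteq\mathbf M$ such that*

$$\mathbf E_i\perp\mathbf O_i\mid\mathbf B_i, \tag{3}$$

*where $\mathbf O_i=(\mathbf M\setminus\mathbf B_i)\cup(\mathbf E\setminus\mathbf E_i)$ is the* outside *of the $i$th blanket. A set $\mathbf H_i\subseteq\mathbf B_i$ is an* enclosed-target set *if*

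$$\mathbf H_i\perp\mathbf O_i\mid\mathbf B_i\setminus\mathbf H_i. \tag{4}$$

These are the independence conditions in Definitions 2 and 4 of Zhu and Yuan (2016), who write $TB(\mathbf E_i)$ for $\mathbf B_i$. They also require $\mathbf B_i$ to be a minimal d-separating set, which we do not need.

Fix a decomposition, enclosed-target sets (possibly empty), and a search state. Define

$$\mathbf D_i=\mathbf B_i\setminus(\mathbf H_i\cap\mathbf P),\qquad L_i=\max_{\mathbf d}\,p(\mathbf e_i|\mathbf d),\qquad R=\frac{\prod_i L_i}{p(\mathbf e)}, \tag{5}$$

where $\mathbf d$ ranges over the instantiations of $\mathbf D_i$ that agree with $\mathbf v$ and have positive probability. Since $p(\mathbf e_i|\mathbf d)=r(\mathbf d;\mathbf e_i)\,p(\mathbf e_i)$, we can also write

$$R=C\prod_i\max_{\mathbf d}\,r(\mathbf d;\mathbf e_i),\qquad C=\frac{\prod_i p(\mathbf e_i)}{p(\mathbf e)}.$$

This is exactly the quantity in their Theorems 7 and 8, where $\mathbf d$ is written $\mathbf z\cup\mathbf t_i$.

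### 3.2 The Upper Bounds

**Theorem 1.** *Let $R$ be given by Equation 5 for a target blanket decomposition, enclosed-target sets, and a search state. Then every descendant $\mathbf w$ of the state satisfies $r(\mathbf w;\mathbf e)\le R$.*

*Proof.* Fix $i$. Conditions 3 and 4 say that

$$p(\mathbf O_i|\mathbf E_i,\mathbf B_i)=p(\mathbf O_i|\mathbf B_i)=p(\mathbf O_i|\mathbf B_i\setminus\mathbf H_i).$$

Since $\mathbf B_i\setminus\mathbf H_i\subseteq\mathbf D_i$, the left side depends on its conditioning variables only through $\mathbf D_i$. Hence $\mathbf E_i\perp\mathbf O_i\mid\mathbf D_i$.

We may assume $p(\mathbf w,\mathbf e)>0$, because otherwise $r(\mathbf w;\mathbf e)=0$. The instantiation $\mathbf a_i=(\mathbf w,\mathbf e_1,\dots,\mathbf e_{i-1})$ involves no variable of $\mathbf P$ or $\mathbf E_i$, so its variables lie in $\mathbf D_i\cup\mathbf O_i$. Sum over the positive-probability instantiations $(\mathbf d,\mathbf o)$ of $\mathbf D_i\cup\mathbf O_i$ that extend $\mathbf a_i$. All of them agree with $\mathbf v$, so

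$$p(\mathbf e_i|\mathbf a_i)=\sum_{\mathbf d,\mathbf o}p(\mathbf e_i|\mathbf d,\mathbf o)\,p(\mathbf d,\mathbf o|\mathbf a_i)=\sum_{\mathbf d,\mathbf o}p(\mathbf e_i|\mathbf d)\,p(\mathbf d,\mathbf o|\mathbf a_i)\le L_i.$$

By the chain rule, $p(\mathbf e|\mathbf w)=\prod_i p(\mathbf e_i|\mathbf a_i)\le\prod_i L_i$. Dividing by $p(\mathbf e)$ completes the proof. □

The bound on GBF follows.

**Theorem 2.** *In the setting of Theorem 1, suppose that $p(\mathbf v|\mathbf e)<1$. Then every descendant $\mathbf w$ satisfies*

$$GBF(\mathbf w;\mathbf e)\le\begin{cases}1+\dfrac{R-1}{1-p(\mathbf v|\mathbf e)}&\text{if }R\ge1,\\[2ex] R&\text{if }R<1.\end{cases} \tag{6}$$

*Proof.* Let $t=p(\mathbf w|\mathbf e)$, so that $0\le t\le p(\mathbf v|\mathbf e)$. By Equation 2 and Theorem 1,

$$GBF(\mathbf w;\mathbf e)\le1+\frac{R-1}{1-t}.$$

The right side is largest at $t=p(\mathbf v|\mathbf e)$ if $R\ge1$, and at $t=0$ if $R<1$. □

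## 4. Tightness and Scope of the Bound

The proof above does not depend on this section. Here we show that the two cases in Theorem 2 are necessary, and we relate the theorems to the original formulation.

### 4.1 Tightness and a Counterexample

**Theorem 3.** *Let $\rho>0$, $0<q<\min\{1,\rho\}$, and $0<s<1$. There is a strictly positive Bayesian network on three binary variables with a search state for which $R=\rho$, $p(\mathbf v|\mathbf e)=q$, and some proper descendant $\mathbf w$ satisfies*

$$GBF(\mathbf w;\mathbf e)=1+\frac{\rho-1}{1-sq}. \tag{7}$$

*Proof.* Take targets $V$ and $U$, one evidence variable $E$, and the single arc $V\to E$. Set

$$p(v)=\frac q\rho,\qquad p(u)=s,\qquad p(e|v)=c\rho,\qquad p(e|\bar v)=\frac{c\,(1-q)}{1-q/\rho},$$

where $c>0$ is small enough that the last two numbers are below one. Then $p(e)=c$ and $p(v|e)=q$.

The minimal target blanket of $E$ is $\{V\}$. At the state $v$, with $U$ unexpanded and no target pruned, we have $R=p(e|v)/p(e)=\rho$. Since $U$ is independent of $(V,E)$, the descendant $\mathbf w=(v,u)$ has $r(\mathbf w;e)=\rho$ and $p(\mathbf w|e)=sq$. Equation 2 now gives Equation 7. □

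Let $s\to1$ if $\rho\ge1$, and let $s\to0$ if $\rho<1$. In either case Equation 7 tends to the bound in Theorem 2, so that bound cannot be lowered at any such pair $(\rho,q)$.

For every $\rho<1$, the value in Equation 7 exceeds the right side of Inequality 1. For example, take

$$p(v)=p(u)=\tfrac12,\qquad p(e|v)=\tfrac14,\qquad p(e|\bar v)=\tfrac34.$$

Then $R=1/2$ and $p(v|e)=1/4$. Inequality 1 gives the bound $1/3$, whereas

$$GBF(v,u;e)=\frac{1/4}{7/12}=\frac37.$$

No target is pruned, so this is a counterexample to both Theorems 4 and 8 of Zhu and Yuan (2016) as printed. The error is in their Equation 14, which decreases the denominator of a fraction whose numerator may be negative.

### 4.2 Effect on Pruning

Suppose the best score found so far is at least one, and consider a state with $p(\mathbf v|\mathbf e)<1$. If $R\ge1$, the published and corrected bounds coincide. If $R<1$, both are below one, and both cause the state to be pruned. The pruning decision is therefore the same.

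A score of at least one is available once the singletons have been scored, provided that some target $Y$ has two states of positive probability. Indeed, $\sum_y p(y)\,r(y;\mathbf e)=1$, so some state has $r(y;\mathbf e)\ge1$. Its GBF is at least one by Equation 2, or is infinite if $p(y|\mathbf e)=1$.

### 4.3 Other Descriptions of Enclosed-Targets

Zhu and Yuan (2016) define enclosed-targets in words, and Condition 4 expresses that definition for the set $\mathbf H_i$. Counting auxiliary variables as part of the outside would only strengthen the condition. Their text also supports two other descriptions. Each implies Condition 4, so Theorems 1 and 2 cover both.

**Testing one target at a time.** Suppose that $\mathbf B_i\setminus\{H\}$ d-separates $H$ from $\mathbf O_i$ for every $H\in\mathbf H_i$. If a path from $\mathbf H_i$ to $\mathbf O_i$ were active given $\mathbf B_i\setminus\mathbf H_i$, let $H$ be its last node in $\mathbf H_i$. The part of the path from $H$ onward has no interior node in $\mathbf H_i$. It therefore stays active given $\mathbf B_i\setminus\{H\}$, a contradiction. Thus Condition 4 holds. This is the usual intersection property of d-separation (Pearl, 1988).

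**The properties used in the original proof.** Suppose that $\mathbf H_i$ meets no other blanket and is independent of $\mathbf M\setminus\mathbf B_i$ given $\mathbf B_i\setminus\mathbf H_i$. The chain rule and Condition 3 give

$$p(\mathbf O_i|\mathbf B_i)=p(\mathbf M\setminus\mathbf B_i|\mathbf B_i)\prod_{j\ne i}p(\mathbf E_j|\mathbf B_j),$$

where the right side is read as zero if its first factor vanishes. No factor depends on $\mathbf H_i$, so Condition 4 holds. If the two properties are assumed only for $\mathbf H_i\cap\mathbf P$, we use that set in place of $\mathbf H_i$, which leaves $R$ unchanged.

### 4.4 Special Cases

Theorem 1 gives Theorem 7 of Zhu and Yuan (2016), and Theorem 2 is the corrected form of their Theorem 8. Taking every $\mathbf H_i=\emptyset$ gives their Corollary 3 and the corrected form of their Theorem 4. Taking in addition $\mathbf V=\mathbf P=\emptyset$ in Theorem 1 gives their Theorem 2.

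Their Theorem 6 concerns a blanket $\mathbf B_i$ that is split by promoting auxiliary variables $\mathbf Y$ to pseudo-targets. It is Theorem 1 applied to the resulting decomposition of $\mathbf E_i$, with $\mathbf V=\emptyset$, $\mathbf U=\mathbf B_i$, $\mathbf P=\mathbf Y$, and no enclosed-targets.

## 5. Discussions and Conclusions

We have derived the target blanket bound from the chain rule and the fact that an average is at most a maximum. The earlier proof averages a product and must track which variables occur in which factors. Here the likelihood is a product of averages, each of which is bounded separately. This removes the classification of the blankets, the elimination of enclosed-targets, and the final repartition.

The argument also needs less than the decomposition provides. After its first paragraph, the proof of Theorem 1 applies to any sets $\mathbf D_i\subseteq\mathbf M$ satisfying

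$$\mathbf E_i\perp(\mathbf V\cup\mathbf U\cup\mathbf E_1\cup\dots\cup\mathbf E_{i-1})\setminus\mathbf D_i\mid\mathbf D_i,$$

with the middle set taking the place of $\mathbf O_i$. A block of evidence need not be separated from later blocks, so a shared target can sometimes be summed out. For instance, let $E_1\leftarrow Y\to E_2$ be a connected component of the network, with $Y$ pruned. We may take $\mathbf D_1=\emptyset$ and $\mathbf D_2=\{Y\}$, which replaces $\max_y p(e_1|y)$ by $p(e_1)$. This resembles the mini-bucket rule of summing a variable in one group of factors and maximizing it in the others (Dechter & Rish, 2003). We have not tested whether this freedom speeds up the search.
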